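\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\ev}{ev}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\vl}{\mathsf{l}}
\newcommand{\vr}{\mathsf{r}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
{\Large\textbf{Vicious Walkers and Critical Steps at General $\beta$}}

\vspace{12pt}
Claude. Autonomous unpublished manuscript

\vspace{18pt}
\underline{\textsf{ABSTRACT}}
\end{center}

We study the vicious walkers of Hikami and Imamura with Jack weights of parameter $\theta=\beta/2>0$ and a separate weight for every time step. We assume that a double saddle point exists, that the fluctuation scale $\sigma$ diverges, that the weights of the normal steps obey uniform bounds, and that steps far from criticality supply a fixed fraction of $\sigma^3$. Under these assumptions we find all limit laws of the leading walkers. They are indexed by two possibly infinite sequences, which record the critical steps of the outward and the return journey. The limit is the Airy$_\beta$ process, whose top point has the Tracy--Widom law, if and only if both sequences vanish. A single finite sequence gives the critical edge limit of the Gaussian $\beta$-ensemble with a source of finite rank.

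\section{Introduction}

Non-intersecting walks~\cite{Fi} can be coded by Young tableaux~\cite{GOV}. This places the leading walker in the same class as the longest increasing subsequence~\cite{BDJ} and last passage percolation~\cite{Jo}, whose fluctuations follow the Tracy--Widom law~\cite{TW}. Hikami and Imamura~\cite{HI} introduced walkers with two kinds of time steps, normal and super, whose paths are hook Young tableaux. Giving all steps the same weight, they derived the GUE Tracy--Widom law for the first walker by the saddle point method, and referred to the technique of Ref.~\cite{GTW} for convergence.

Results of this kind have been extended in two directions. First, the Tracy--Widom law fails when some weights are nearly critical. In determinantal models the new laws are known for critical parameters of one kind or of two kinds~\cite{BR,BBP,BP}, and for infinitely many of them~\cite{Di}. Second, the law exists for every $\beta>0$, as the top point of the Airy$_\beta$ process~\cite{RRV}. For $\beta\ge1$ it is the edge limit of discrete $\beta$-ensembles and of the Jack--Plancherel measure~\cite{GH}; see also Ref.~\cite{DGGN}. Xu~\cite{Xu} proved convergence of edge moments for a class of Jack processes, and identified the one-time limit for $\beta\ge1$. Huang, Xu and Xu~\cite{HXX} obtained the Airy$_\beta$ line ensemble, for all $\beta$, at regular edges of walkers with jumps $0$ and $1$. The two directions meet in the work of Bloemendal and Vir\'ag~\cite{BV} on spiked random matrices. Their limit theorems cover rank one for all $\beta$, and finite rank for $\beta=1,2,4$.

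Here we treat the walkers of Ref.~\cite{HI} for every $\beta>0$, with any number of critical steps in both halves of the journey. Our assumptions, (A1)--(A3) in section~\ref{sec:saddle}, are those listed in the abstract. The main restriction is that non-critical steps supply a fixed fraction of $\sigma^3$, which excludes supercritical weights. Theorem~\ref{thm:main} gives all limit laws under these assumptions. Theorem~\ref{thm:gauss} identifies those with finitely many critical steps on one side, and Theorem~\ref{thm:iff} is a necessary and sufficient condition for the Airy$_\beta$ limit. To our knowledge, the limits with critical parameters on both sides, or with infinitely many, are new for every $\beta\neq2$. The theorem of Ref.~\cite{HI} is the case of $\beta=2$ and constant weights.

Since no determinant is available, we use the Lax operator of Nazarov and Sklyanin~\cite{NS}. Moll~\cite{Mo} applied it to Jack measures, and Xu~\cite{Xu} first used it at the edge, where he found an expansion in Brownian excursions with paired jumps. Our limiting moments have an expansion of the same shape, with a L\'evy process in place of Brownian motion. We control it by Wiener--Hopf factorization and by Ovsyannikov's method of a scale of norms~\cite{Ov}, neither of which needs positive path weights. Deducing edge laws from moments of Laplace transforms is a standard device; see Refs.~\cite{So,GXZ}.

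We fix some notation from Ref.~\cite[Ch.~VI]{Ma}. Let $\theta=\beta/2$. The algebra $\Lambda=\mathbb{C}[p_1,p_2,\dots]$ carries the scalar product in which $\|1\|=1$ and $\theta p_k$ is adjoint to $k\,\partial/\partial p_k$. The Jack functions $P_L$ and $Q_L$, with Macdonald's parameter $1/\theta$, are dual bases indexed by partitions $L$. Let $x=(x_i)$ and $y=(y_i)$ be non-increasing, non-negative, summable sequences, and let $\gamma\ge0$. The specialization $\rho=(x;y;\gamma)$ is defined by
\begin{equation}
\theta\,p_k(\rho)=\gamma\,\delta_{k,1}+(-1)^{k-1}\sum_i x_i^k+\theta\sum_i y_i^k .
\end{equation}
These are exactly the specializations that are non-negative on all $P_L$~\cite{KOO}.

Section~\ref{sec:walk} defines the model. Section~\ref{sec:op} expresses its moments through a Toeplitz operator, and section~\ref{sec:limit} takes the scaling limit. In section~\ref{sec:cases} we identify particular limits, prove the criterion, and return to the model of Ref.~\cite{HI}. The last section lists what remains open.

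\section{Vicious Walkers}\label{sec:walk}

The $j$-th walker starts at the site $-j$. If it has moved $L_j$ sites to the right, then $L=(L_1,L_2,\dots)$ is a partition, the conjugate of the diagram used in Ref.~\cite{HI}. In a \emph{normal} step every walker advances by at most one site, so $L$ grows by a vertical strip. In a \emph{super} step a walker may advance any distance, but stays behind the previous position of the walker in front. Then $L$ grows by a horizontal strip.

A normal step from $M$ to $L$ with parameter $x_i$ receives the weight $P_{L/M}(x_i;0;0)$, and a super step with parameter $y_i$ receives $P_{L/M}(0;y_i;0)$. These weights vanish unless the move is allowed. For $\theta=1$ they equal $x_i^{|L|-|M|}$ and $y_i^{|L|-|M|}$. The parameter $\gamma$ describes a period of continuous time.

After the steps of $\rho=(x;y;\gamma)$, the walkers return to their starting sites by the mirror images of the steps of $\rho'=(x';y';\gamma')$, weighted with $Q$ in place of $P$. By the branching rule, the configuration at the turning time has the law
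\begin{equation}\label{eq:law}
\Prob(L)=\frac1Z\,P_L(\rho)\,Q_L(\rho').
\end{equation}
In Ref.~\cite{HI} one has $\theta=1$ and $\gamma=\gamma'=0$, and all non-zero parameters equal one number $t$.

\section{Partition Function and Toeplitz Operator}\label{sec:op}

We assume $x_1x_1'<1$ and $y_1y_1'<1$. The Cauchy identity
\begin{equation}\label{eq:cauchy}
\sum_L P_L\,Q_L(\rho')=\exp\Bigl(\theta\sum_k p_k\,p_k(\rho')/k\Bigr)
\end{equation}
gives
\[
Z=e^{\gamma p_1(\rho')+\gamma'p_1(\rho)-\gamma\gamma'/\theta}
\prod_{i,j}\frac{(1+x_iy_j')(1+y_ix_j')}{(1-x_ix_j')^{1/\theta}(1-y_iy_j')^{\theta}} .
\]
Multiplying the parameters of $\rho'$ by $\epsilon$ multiplies the weight of $L$ by $\epsilon^{|L|}$. Hence
\begin{equation}\label{eq:expmom}
\E\,\epsilon^{|L|}<\infty\qquad\text{if $\epsilon>0$ and }\epsilon\max(x_1x_1',y_1y_1')<1 .
\end{equation}

We observe $L$ through Kerov's transition measure $\fm_L$~\cite{Ke}. It is the probability measure on $[-\theta|L|,L_1]$ defined, for any large $\ell$, by
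\begin{equation}\label{eq:G}
G_L(u)=\int\frac{\fm_L(d\xi)}{u-\xi}
=\frac1{u+\theta\ell}\prod_{i=1}^{\ell}\frac{u-L_i+\theta i}{u-L_i+\theta(i-1)} .
\end{equation}
On $\Lambda[z]$ let $S$ be multiplication by $z$, let $S^*f=(f(z)-f(0))/z$, and let $D=z\,\partial_z$. We write $\ev_a$ for evaluation at $z=a$, and $\iota$ for the inclusion $\Lambda\subset\Lambda[z]$. The Toeplitz operator with symbol $f=\sum f_kz^k$ is $T(f)=\sum_{k\ge0}f_kS^k+\sum_{k>0}f_{-k}S^{*k}$. The Lax operator is
\begin{equation}\label{eq:lax}
\cL=(1-\theta)D+\sum_{k\ge1}\Bigl(k\frac{\partial}{\partial p_k}\,S^k+\theta p_k\,S^{*k}\Bigr).
\end{equation}
We use the theorem of Nazarov and Sklyanin~\cite{NS} in the following form (see Refs.~\cite[Theorem 4.3.5]{Mo} and~\cite[Section 3]{Hu}):
\begin{equation}\label{eq:NS}
\ev_0\,\cL^m\,\iota\,P_L=\Bigl(\int\xi^m\,\fm_L(d\xi)\Bigr)P_L,\qquad m\ge0 .
\end{equation}

For an operator $X$ on $\Lambda$, let $\langle X\rangle$ be the constant term of $X1$. For the moment we multiply the parameters of $\rho'$ by a formal variable $\epsilon$. We apply a product of the operators~\eqref{eq:NS} to eq.~\eqref{eq:cauchy}, divide by the right side of eq.~\eqref{eq:cauchy}, and specialize at $\rho$. Conjugation by the exponential adds $\theta p_k(\rho')$ to $k\,\partial/\partial p_k$. Specializing at $\rho$ means adding $p_k(\rho)$ to $p_k$ and taking the constant term. So $\cL$ is replaced by $\cL+T(v)$, where
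\begin{equation}\label{eq:v}
v(z)=\frac\gamma z+\sum_i\frac{x_i}{z+x_i}+\sum_i\frac{\theta y_i}{z-y_i}
+\gamma'z+\sum_i\frac{x_i'z}{1+x_i'z}+\sum_i\frac{\theta y_i'z}{1-y_i'z}.
\end{equation}
The unprimed terms are expanded at $z=\infty$ and the primed ones in powers of $\epsilon$. Then $T(v)f$ is the polynomial part of $vf$.

We shall need a circle that is not centered at $0$, so we substitute
\begin{equation}\label{eq:zw}
z=\frac{w+b}{1+b},\qquad |b|<1 .
\end{equation}
For a polynomial $f=\sum f_kz^k$ put $p[f]=\sum_{k\ge1}f_kp_k$. We extend the substitution to $\Lambda$ as the automorphism $p[f]\mapsto p[f(z(\cdot))]$, which preserves constant terms. Let $\partial$ be the derivation with $\partial p[f]=f'(z)$. For $F\in\Lambda$, eq.~\eqref{eq:lax} reads
\[
\cL(Ff)=(1-\theta)\,zf'\,F+\theta F\,p\Bigl[\xi\mapsto\xi\,\frac{f(z)-f(\xi)}{z-\xi}\Bigr]+zf\,\partial F .
\]
Deleting the three prefactors $z,\xi,z$ gives $S^*\cL(Ff)$. Therefore the substitution turns $\cL$ into $(1+bS^*)\cL$, all operators now acting in $w$. It also commutes with taking polynomial parts. With $V(w)=v(z)$ we obtain
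\begin{equation}\label{eq:moments}
\E\prod_{j}\int\xi^{m_j}\,\fm_L(d\xi)
=\Bigl\langle\prod_j\ev_{-b}\bigl(T(V)+(1+bS^*)\cL\bigr)^{m_j}\iota\Bigr\rangle .
\end{equation}
So far this is an identity of power series in $\epsilon$. We set $\epsilon=1$ in section~\ref{sec:mom}.

\section{Scaling Limit}\label{sec:limit}

\subsection{Double Saddle Point}\label{sec:saddle}

We suppose that $v'(z_0)=0$ for some $z_0$ with $y_1<z_0<1/y_1'$. In the setting of Ref.~\cite{HI}, $-z_0$ is the double saddle point. Dividing the parameters of $\rho$ by $z_0$ and multiplying those of $\rho'$ by $z_0$ preserves the law~\eqref{eq:law}. So we normalize $z_0=1$, and set
\begin{equation}
c=v(1),\qquad \sigma^3=\tfrac12v''(1).
\end{equation}
We fix $\theta$ and take a sequence of such models indexed by $N$. We assume that, for some fixed $\delta\in(0,1)$,
\begin{itemize}
\item[(A1)] $\sigma\to\infty$;
\item[(A2)] $x_1\le1/\delta$, $\;x_1'\le1/\delta$ and $x_1x_1'\le1-\delta$;
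\item[(A3)] $\displaystyle\gamma+\gamma'+\sum_i(x_i+x_i')+\sum_{y_i\le1-\delta}y_i+\sum_{y_i'\le1-\delta}y_i'\ \ge\ \delta\sigma^3$.
\end{itemize}
The closeness of the super steps to the critical value $1$ is measured by
\begin{equation}
\alpha_{i,N}=\frac{y_i}{\sigma(1-y_i)},\qquad
\alpha'_{i,N}=\frac{y_i'}{\sigma(1-y_i')} .
\end{equation}
Let $\Omega$ be the set of pairs $\omega=(\alpha;\alpha')$ of non-increasing, non-negative sequences with
\[
g:=1-\theta\sum_i(\alpha_i^3+\alpha_i'^{\,3})>0 .
\]
Below, $N$ is large, and the constants $C$ and those in $\asymp$ depend only on $\theta$ and $\delta$.

Put $z_1=\max(x_1,\delta(1-\delta))/\sqrt{1-\delta}$. By (A2) we have $z_1\asymp1$, and both $x_1/z_1$ and $x_1'z_1$ are at most $\sqrt{1-\delta}$. We choose
\[
b=\frac{1-z_1}{1+z_1},\qquad h=\frac{1+b}\sigma,\qquad \Psi(w)=\frac{c-V(w)}\sigma .
\]
Then $|w|=1$ is the circle in the $z$-plane with diameter $[-z_1,1]$.

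The terms of eq.~\eqref{eq:v} are $n/(z-a)$ and $nz/(1-az)$, where $(n,a)$ is $(\gamma,0)$, $(x_i,-x_i)$, $(\theta y_i,y_i)$ or the primed analogue. Let $\varphi_q(w)=w/(1-qw)$ and $d=1-a(1-z_1)/2$. Up to additive constants these terms are $m\varphi_q(1/w)$ and $m\varphi_q(w)$, where respectively
\begin{align*}
m&=(1+b)\,n, & 1-q&=(1+b)(1-a), & 1+q&=(1+b)(z_1+a),\\
m&=\frac{n}{(1+b)\,d^2}, & 1-q&=\frac{1-a}d, & 1+q&=\frac{1+az_1}d .
\end{align*}
In the second line $d$ is the mean of the positive numbers $1-a$ and $1+az_1$, so $\frac12\le d\le C$. In both lines $m\asymp n$, $1-q\asymp1-a$ and $1+q\asymp1$. As $a\to1$, both $m/n$ and $(1-q)/(1-a)$ are $1+b+o(1)$.

We now use the identity
\[
\varphi_q(w)-\varphi_q(1)-\varphi_q'(1)\frac{w-w^{-1}}2=\frac{1+q}{2(1-q)^3}\,(w+w^{-1}-2)\,H_q(w),
\quad H_q(w)=\frac{1-q}{1+q}\cdot\frac{1+qw}{1-qw}.
\]
When we sum over all terms, the multiples of $w-w^{-1}$ cancel because $V'(1)=0$. Hence
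\begin{equation}\label{eq:Psi}
\Psi=h^{-2}(2-w-w^{-1})\,W,\qquad W=\sum\varpi\,H_q(w^{\pm1}),\qquad \sum\varpi=1 .
\end{equation}
Here $\varpi=h^2m(1+q)/(2\sigma(1-q)^3)\asymp n\,\sigma^{-3}(1-a)^{-3}$, and the normalization follows from $V''(1)=2\sigma h^{-2}$.

An unprimed super step has $\varpi\ge C^{-1}\alpha_{i,N}^3$ and $h/(1-q)\asymp\alpha_{i,N}+1/\sigma$, and likewise for a primed one. So $\alpha_{i,N}$ and $\alpha'_{i,N}$ are at most $Ci^{-1/3}$. Together with (A3), this gives $\delta_1=\delta_1(\theta,\delta)>0$ such that
\begin{equation}\label{eq:adm}
|b|\le1-\delta_1,\qquad -1+\delta_1\le q\le1-\delta_1h\ \text{ for all terms},\qquad\sum_{q\le1-\delta_1}\varpi\ge\delta_1 .
\end{equation}

Passing to a subsequence, we assume from now on that $\alpha_{i,N}\to\alpha_i$ and $\alpha'_{i,N}\to\alpha_i'$ for every $i$. If $\alpha_i>0$, the corresponding term has $\varpi\to\theta\alpha_i^3$ and $h/(1-q)\to\alpha_i$. By eq.~\eqref{eq:adm} we get $g\ge\delta_1$, so that $\omega\in\Omega$. For imaginary $\eta$ we have $|H_q(e^{\pm h\eta})-1|\le C|\eta|h/(1-q)$. Thus the terms other than the first $k$ super steps on each side contribute at most $C|\eta|(k^{-1/3}+h)$ to $W-1$. Consequently
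\begin{equation}\label{eq:Wlim}
W(e^{h\eta})\longrightarrow W_\omega(\eta)=g+\theta\sum_i\frac{\alpha_i^3}{1+\alpha_i\eta}+\theta\sum_i\frac{\alpha_i'^{\,3}}{1-\alpha_i'\eta},\qquad\eta\in\ii\R .
\end{equation}
Lemmas~\ref{lem:WH}--\ref{lem:dyson} below use only $h\to0$ and eqs.~\eqref{eq:Psi}--\eqref{eq:Wlim}.

\subsection{Wiener--Hopf Factorization}

Let $\kappa_0>0$ be small in terms of $\delta_1$. On the annulus $|\log|w||\le2\kappa_0h$ we have $1-|qw^{\pm1}|\ge(1-|q|)/2$. There each $H_q(w^{\pm1})$ is bounded by $C$ and has positive real part, which exceeds $C^{-1}$ if $q\le1-\delta_1$. Hence on this annulus
\begin{equation}\label{eq:ell}
C^{-1}\le\Re W\le|W|\le C .
\end{equation}

\begin{lemma}\label{lem:WH}
We have $W=W_+W_-$, where $W_+$ is holomorphic in $|w|<e^{2\kappa_0h}$, $W_-$ is holomorphic in $e^{-2\kappa_0h}<|w|\le\infty$, $W_\pm(1)=1$ and $|W_\pm|\asymp1$. Both factors are positive on the real axis. For $\eta\in\ii\R$, the values $W_\pm(e^{h\eta})$ converge to limits depending only on $\omega$.
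\end{lemma}

\begin{proof}
For $w$ in the annulus, the Cauchy--Schwarz inequality gives
\[
\int_0^\pi|H_q(we^{\ii t})-H_q(we^{-\ii t})|\cot\frac t2\,dt
\le\int_0^\pi\frac{C(1-q)\,dt}{|1-qwe^{\ii t}|\,|1-qwe^{-\ii t}|}\le\frac{C(1-q)}{1-|qw|^2}\le C .
\]
The bound passes to the convex combination $W$. It then passes to $\log W$, since the logarithm is Lipschitz on $\Re W\ge C^{-1}$. So $\log W$ and its conjugate function are bounded by $C$ on every circle of the annulus. The same follows for the two halves of its Laurent series, whose coefficients are real. Normalized to vanish at $1$, these halves define $\log W_\pm$.

By Montel's theorem the functions $\log W_\pm(e^{h\eta})$ have subsequential limits. These are bounded and holomorphic in $\pm\Re\eta<2\kappa_0$, vanish at $0$, and add up to $\log W_\omega$. By Liouville's theorem there is only one such pair.
\end{proof}

For $f=\sum_{n\ge0}f_nw^n$ put $\|f\|_\kappa^2=\sum e^{2\kappa hn}|f_n|^2$. We use the same symbol for norms of operators and functionals. Let
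\[
A=T(\Psi),\qquad \vr=h^{-3/2}\,W_-(\infty)\cdot1,\qquad \vl=h^{-3/2}(1+b)^2\,W_+(-b)\,\ev_{-b}.
\]
To take limits we identify $w^n$ with $h^{-1/2}\mathbf 1_{[nh,(n+1)h)}\in L^2(\R_+)$. Then $S$ is the shift by $h$, and $T(f)$ extends to the Wiener--Hopf operator on $L^2(\R_+)$ with symbol $f(e^{\ii h\phi})$, $\phi\in\R$. Bounded pointwise convergence of these symbols implies strong convergence of the operators.

\begin{lemma}\label{lem:semi}
For $|\kappa|\le\kappa_0$ and $s>0$,
\[
\|e^{-sA}\|_\kappa\le e^s,\qquad \|e^{-sA}\vr\|_\kappa+\|\vl\,e^{-sA}\|_\kappa\le Ce^s(1+s^{-3/4}).
\]
On $L^2(\R_+)$, $e^{-sA}$ converges strongly, and $e^{-sA}\vr$ and $\vl\,e^{-sA}$ converge in norm. The limits depend only on $\omega$.
\end{lemma}

\begin{proof}
Put $\hat\phi=2h^{-1}|\sin(h\phi/2)|$. For $w=e^{h(\kappa+\ii\phi)}$ we have $h^{-2}(2-w-w^{-1})=\hat\phi^2+O(\kappa^2+|\kappa|\hat\phi)$. So, after reducing $\kappa_0$, eq.~\eqref{eq:ell} gives
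\[
\Re(1+\Psi)\asymp|1+\Psi|\asymp1+\hat\phi^2 .
\]
In each norm, the numerical range of $1+A$ therefore lies in a fixed sector of half-angle less than $\pi/2$. It follows~\cite[Ch.~IX]{Ka} that $\|e^{-sA}\|_\kappa\le e^s$ and $\|Ae^{-sA}\|_\kappa\le Ce^s(1+s^{-1})$.

Let $\Delta=h^{-2}(2-S-S^*)$, so that $A=T(W_-)\,\Delta\,T(W_+)$. For $\zeta\ge1$ define $u\in(0,1)$ by $u+u^{-1}=2+h^2\zeta$, and put $e_\zeta=h^{1/2}u/(1-uw)$. Then $(\Delta+\zeta)e_\zeta=h^{-3/2}\cdot1$. Since $ue^{2\kappa h}\le1$, we also have $\|e_\zeta\|_\kappa^2\le hu/(1-u)\le\zeta^{-1/2}$. As $T(W_-)1=W_-(\infty)$, we get
\begin{equation}\label{eq:r}
\vr=A\,T(1/W_+)\,e_\zeta+\zeta\,T(W_-)\,e_\zeta .
\end{equation}
We apply $e^{-sA}$ with $\zeta=\max(1,1/s)$, and obtain the bound for $\vr$.

Under transposition $T(f(w))$ becomes $T(f(1/w))$, and $\ev_{-b}$ becomes the vector $(1+bw)^{-1}$. This is an eigenvector of $T(W_+(1/w))$ with eigenvalue $W_+(-b)$. Moreover
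\[
(\Delta+\zeta)\,\tilde e_\zeta=\frac{h^{-3/2}(1+b)^2}{1+bw},\qquad
\tilde e_\zeta=\frac{(1+b)^2}{(1+ub)(1+bw)}\,e_\zeta .
\]
So eq.~\eqref{eq:r} holds for the transposes of $\vl$ and $A$, with $\tilde e_\zeta$ and $W_\mp(1/w)$ in place of $e_\zeta$ and $W_\pm$. The bound for $\vl$ follows.

For the convergence take $\zeta=1$. Both $e_1$ and $\tilde e_1$ tend to $e^{-\xi}$ in $L^2(\R_+)$. With $U=(1+\hat\phi^2W)/(1+\hat\phi^2)$ we have
\[
(1+A)^{-1}=T\Bigl(\frac{h\sqrt u}{1-uw}\Bigr)\,T(U)^{-1}\,T\Bigl(\frac{h\sqrt u}{1-u/w}\Bigr).
\]
The three symbols converge boundedly and $\Re U\ge C^{-1}$, so this resolvent converges strongly. By Neumann series, so does the resolvent at every point outside the sector. The Cauchy integral then gives strong convergence of $e^{-sA}$ and $Ae^{-sA}$. The same holds for the transposes. Eq.~\eqref{eq:r} and Lemma~\ref{lem:WH} complete the proof.
\end{proof}

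\subsection{Convergence of Moments}\label{sec:mom}

We grade $\Lambda[w]$ by $\deg p_k=k$ and $\deg w=1$, and complete it in the norms $\|\psi\|_\kappa=\|e^{\kappa h\deg}\psi\|$. Operators that act only on $w$ keep their norms. The operator $\cL$ preserves the degree. We write it as $(1-\theta)D+B+B^*$, where $B=\sum_k k(\partial/\partial p_k)S^k$. If $\psi=\sum F_nw^n$ is homogeneous of degree $d$, then $\|B(F_nw^n)\|^2=\theta(d-n)\|F_n\|^2$, so $\|B\psi\|\le\sqrt\theta\,d\,\|\psi\|$. Thus $\|\cL\psi\|\le Cd\|\psi\|$, and
\begin{equation}\label{eq:loss}
\|h\cL\|_{\kappa+\varepsilon\to\kappa}\le C/\varepsilon .
\end{equation}

Let $\Xi=1+\chi(S^*-1)$ with $|\chi|\le C$. For the walkers we take $\chi=b/(1+b)$. Put
\[
\cA=-A+h\,\Xi\cL,\qquad \cO(s)=\theta^{-1}\,\vl\,e^{s\cA}\,\vr ,
\]
where $\vr$ stands for the map $F\mapsto F\vr$. Thus $\cO(s)$ acts on the completions of $\Lambda$.

The exponential is defined by its power series. Consider a word with $j$ letters $A$ and $n$ letters $h\Xi\cL$. Sharing a loss $\varepsilon$ of weight equally among the latter, we bound its norm by $(Ch^{-2})^j(Cn/\varepsilon)^n$. So the series converges absolutely when $s/\varepsilon$ is less than a constant independent of $N$. Grouping the words by $n$ gives the Dyson series $\cO=\sum_{n\ge0}\cO_n$, with
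\begin{equation}\label{eq:dyson}
\cO_n(s)=\frac1\theta\int_{t_0+\dots+t_n=s}\vl\,e^{-t_0A}\,(h\Xi\cL)\,e^{-t_1A}\cdots(h\Xi\cL)\,e^{-t_nA}\,\vr\;dt .
\end{equation}

\begin{lemma}\label{lem:dyson}
For $0<s\le1$ and $0\le\kappa<\kappa+\varepsilon\le\kappa_0$,
\begin{equation}\label{eq:On}
\|\cO_n(s)\|_{\kappa+\varepsilon\to\kappa}\le Cs^{-3/2}(Cs/\varepsilon)^n .
\end{equation}
There is $s_*>0$ such that, for all $k$ and all $s_j>0$ with $s_1+\dots+s_k\le s_*$,
\begin{equation}\label{eq:M}
\Bigl|\Bigl\langle\prod_j\cO(s_j)\Bigr\rangle\Bigr|\le\prod_jCs_j^{-3/2},\qquad
\Bigl\langle\prod_j\cO(s_j)\Bigr\rangle\longrightarrow\cM_\omega(s_1,\dots,s_k).
\end{equation}
For fixed $\theta$, the limit depends only on $\omega$.
\end{lemma}

\begin{proof}
For $n=0$ we split $e^{-sA}$ into two halves and use Lemma~\ref{lem:semi}. For $n\ge1$ the integrand has norm at most $C(t_0t_n)^{-3/4}(Cn/\varepsilon)^n$. The integral of $(t_0t_n)^{-3/4}$ equals $\Gamma(\frac14)^2s^{n-3/2}/\Gamma(n-\frac12)$. This proves eq.~\eqref{eq:On}.

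We allow the $j$-th factor the loss $\varepsilon_j=\kappa_0s_j/s_*$. If $s_*$ is small, all the Dyson series are dominated by geometric series of ratio $\frac12$. Since $\|1\|_\kappa=1$, this gives the bound in eq.~\eqref{eq:M}. By dominated convergence, it remains to prove convergence when all orders $n$ and all positive times $t_i$ are fixed.

By Wick's theorem, the expectation is then a finite sum over partial pairings of the letters $h\cL$ in the whole product. An unpaired letter is replaced by $(1-\theta)hD$. A pair is replaced by
\[
\theta h^2\sum_{m\ge1}m\;S^m\cdots S^{*m},
\]
with $S^m$ in the left position. For given values of the indices $m$, each factor $\vl\cdots\vr$ is a number.

We estimate these numbers with positive weights $\kappa$ that decrease strictly from right to left along the whole product. We have $\|S^m\|_\kappa=e^{\kappa hm}$ and $\|S^{*m}\|_\kappa\le e^{-\kappa hm}$, and $hD$ is uniformly bounded between two different weights. Hence the product of the numbers decays exponentially in each $hm$, uniformly in $N$.

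If $hm\to\xi$, then $S^m$ and $S^{*m}$ converge strongly to the shift $S_\xi$ and its adjoint. Also $\Xi\to1$ strongly. On convergent sequences of vectors that are bounded in a norm with $\kappa>0$, the operator $hD$ converges to multiplication by the coordinate. With Lemma~\ref{lem:semi}, this shows that the sums over $m$ converge as dominated Riemann sums.
\end{proof}

The proof gives $\cM_\omega$ as an absolutely convergent series. In eq.~\eqref{eq:dyson} one inserts the limits from Lemma~\ref{lem:semi}, replaces an unpaired letter by $1-\theta$ times the coordinate, and replaces a pair by $\theta\int_0^\infty\xi\,d\xi\;S_\xi\cdots S_\xi^*$.

We can now set $\epsilon=1$ in eq.~\eqref{eq:moments}. Its left side is holomorphic near the segment $0\le\epsilon\le1$, by eq.~\eqref{eq:expmom} and the positivity of $Z$ there. On the right side the primed terms of $v$ are evaluated at $\epsilon z$. The disc $|w|\le e^{\kappa_0h}$ is convex, contains $z=0$, and contains no pole of these terms. So $T(V)$ is a holomorphic family of bounded operators near the segment, and by eq.~\eqref{eq:loss} the right side is holomorphic too. The two sides have the same Taylor series at $0$, hence they agree at $1$.

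Let $K=h^{-3}(1+b)^2W_+(-b)W_-(\infty)>0$. Let $\mu$ be $K/\theta$ times the image of $\fm_L$ under $\xi\mapsto(\xi-c)/\sigma$, and put $Y(s)=\int e^{s\xi}\mu(d\xi)$. Note that $\cA=(T(V)+(1+bS^*)\cL-c)/\sigma$. Summing eq.~\eqref{eq:moments} into exponentials gives
\begin{equation}\label{eq:YO}
\E\prod_jY(s_j)=\Bigl\langle\prod_j\cO(s_j)\Bigr\rangle,\qquad\sum_js_j\le s_* .
\end{equation}
On the left the summation is justified by eq.~\eqref{eq:expmom}, after reducing $s_*$, because $\max(x_1x_1',y_1y_1')\le1-C^{-1}\sigma^{-1}$.

\begin{lemma}\label{lem:law}
Let $\mu_N$ be random positive measures on $\R$ with Laplace transforms $Y_N$. Suppose that, for some $s_*>0$, we have $\E\prod_jY_N(s_j)\to\cM_\omega(s_1,\dots,s_k)$ whenever $\sum s_j\le s_*$. Then $\mu_N$ converges in law, in the vague topology, to a random measure $\mu^\omega$ whose law depends only on $\omega$. Its Laplace transform $Y^\omega$ has the moments $\cM_\omega$ for $\sum s_j\le s_*/2$.
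\end{lemma}

\begin{proof}
The first moments give tightness. We have
\[
\int_{|\xi|>R}e^{s\xi}\mu_N(d\xi)\le e^{-sR/2}\bigl(Y_N(s/2)+Y_N(3s/2)\bigr),
\]
and $\prod_jY_N(s_j)$ is bounded in $L^2$ when $\sum s_j\le s_*/2$. Hence every limit point $\mu_\infty$ has the moments $\cM_\omega$ on that domain. A positive measure on $\R^k$ is determined by its Laplace transform on an open set, so all the moment measures $\E\,\mu_\infty^{\otimes k}$ are determined.

Let $f\ge0$ be continuous with compact support. Then $f(\xi)\le C_f\exp(s_*\xi/2k)$ for all $k$, and eq.~\eqref{eq:M} gives $m_k:=\E\,\mu_\infty(f)^k\le(C_f'k^{3/2})^k$. Thus $\sum m_k^{-1/(2k)}=\infty$, which is Carleman's condition for a law on $[0,\infty)$. So the law of every $\mu_\infty(f)$ is determined, and with it the law of $\mu_\infty$.
\end{proof}

\subsection{The Mean Density}

Put $\Psi_\omega(\eta)=-\eta^2W_\omega(\eta)$. Let $J$ be the centered L\'evy process without Gaussian part whose L\'evy measure is
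\begin{equation}\label{eq:levy}
\Pi(d\xi)=\theta\sum_i\bigl(e^{\xi/\alpha_i}\mathbf 1_{\xi<0}+e^{-\xi/\alpha_i'}\mathbf 1_{\xi>0}\bigr)\,d\xi ,
\end{equation}
zero parameters being omitted. Let $\varrho_s$ be the density of $J_s$ plus an independent centered Gaussian of variance $2gs$. By the L\'evy--Khintchine formula, $\int e^{\eta\xi}\varrho_s(\xi)\,d\xi=e^{-s\Psi_\omega(\eta)}$.

\begin{lemma}\label{lem:mean}
With $\bar s=s_*/2$ we have
\begin{equation}\label{eq:lln}
\E\,\Bigl|\int_0^{\bar s}Y(s)\,ds-\frac\sigma\theta\Bigr|\le C .
\end{equation}
As $s\to0$ we have $\varrho_s(0)\sim(4\pi gs)^{-1/2}$ and
\begin{equation}\label{eq:mean}
\E\,Y^\omega(s)=\frac{\varrho_s(0)}{\theta s}+\frac{1-\theta}{4\theta}+o(1).
\end{equation}
Almost surely $\mu^\omega$ has infinite total mass.
\end{lemma}

\begin{proof}
Put $Y_n=\langle\cO_n\rangle$. The operator $\cO_0$ is a scalar, so eq.~\eqref{eq:YO}, and eq.~\eqref{eq:On} with $\varepsilon=\kappa_0/2$, give for $s\le\bar s$
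\begin{equation}\label{eq:rem}
\E\,(Y(s)-Y_0(s))^2\le C/s,\qquad|\E\,Y(s)-Y_0(s)-Y_1(s)|\le Cs^{1/2}.
\end{equation}
We compute the Laplace transforms $\hat Y_0,\hat Y_1$ at $\zeta\ge2$. On $|w|=1$ we factorize $\zeta+\Psi=\psi_-\psi_+$ by splitting its logarithm. Then $(\zeta+A)^{-1}=T(1/\psi_+)T(1/\psi_-)$, and
\begin{equation}\label{eq:Y0}
\hat Y_0(\zeta)=\frac{K}{\theta\,\psi_+(-b)\,\psi_-(\infty)}
=\frac\sigma\theta\exp\Bigl(-\oint\log\Bigl(1+\frac\zeta\Psi\Bigr)\frac{dw}{2\pi\ii\,(w+b)}\Bigr).
\end{equation}
Here we used that the same contour integral of $\log\Psi$ equals $\log(K/\sigma)$, by eq.~\eqref{eq:Psi}. For $w=e^{\ii h\phi}$ with $|\phi|\le\pi/h$ we have $\Re\Psi\asymp|\Psi|\asymp\phi^2$. So the integral in eq.~\eqref{eq:Y0} is $O(h)$ for fixed $\zeta$, and $\hat Y_0(\zeta)=\sigma/\theta+O(1)$. By Lemma~\ref{lem:semi}, $\hat Y_0(2)-\int_0^{\bar s}Y_0\,ds=O(1)$. With eq.~\eqref{eq:rem} this proves eq.~\eqref{eq:lln}.

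Differentiating eq.~\eqref{eq:Y0} gives
\[
\int_0^\infty e^{-\zeta s}sY_0(s)\,ds\longrightarrow\frac1\theta\int_\R\frac{d\phi}{2\pi\,(\zeta+\Psi_\omega(\ii\phi))}=\frac1\theta\int_0^\infty e^{-\zeta s}\varrho_s(0)\,ds .
\]
Only the term $(1-\theta)D$ of $\cL$ contributes to $Y_1$. Since $\ev_{-b}(1+bS^*)=\ev_0$, and $S^*$ commutes with $T(1/\psi_-)$, we find
\[
\hat Y_1(\zeta)=(1-\theta)\frac{\hat Y_0(\zeta)}\sigma\,\ev_0\,T(1/\psi_-)\,D\,(1/\psi_+)
=(1-\theta)\frac{\hat Y_0(\zeta)}\sigma\sum_{n\ge1}\Bigl(\frac1{\zeta+\Psi}\Bigr)_{-n}\Bigl(\frac{-w\Psi'}{\zeta+\Psi}\Bigr)_{n},
\]
where subscripts denote Fourier coefficients.

On the unit circle $|(w-1)H_q'|\le C$, so $|hw\Psi'|\le C|\phi|$. By Vitali's theorem eq.~\eqref{eq:Wlim} may be differentiated. Hence $1/(\zeta+\Psi)$ and $-hw\Psi'/(\zeta+\Psi)$, restricted to $|\phi|\le\pi/h$, converge in $L^2(d\phi)$. Their limits are the Fourier transforms of $\int_0^\infty e^{-\zeta t}\varrho_t(\xi)\,dt$ and $\int_0^\infty e^{-\zeta t}(\xi/t)\varrho_t(\xi)\,dt$. By Parseval's identity the sum over $n$ converges to the corresponding integral over $\xi>0$.

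By Lemma~\ref{lem:semi}, the functions $sY_0$ and $Y_1$ converge pointwise and are bounded by $Cs^{-1/2}e^{3s/2}$. Inverting the Laplace transforms, we get for almost every $s$
\[
Y_0(s)\to\frac{\varrho_s(0)}{\theta s},\qquad
Y_1(s)\to\frac{1-\theta}\theta\int_0^s\!dt\int_0^\infty\frac\xi t\,\varrho_t(\xi)\,\varrho_{s-t}(-\xi)\,d\xi .
\]

Now let $s\to0$, and rescale $t$ by $s$ and $\xi$ by $\sqrt s$. The exponent becomes $\phi^2W_\omega(\ii\phi/\sqrt s)$. It tends to $g\phi^2$ together with its derivative. Its real part is at least $g\phi^2$, and its derivative is $O(|\phi|)$. This gives $\varrho_s(0)\sim(4\pi gs)^{-1/2}$. It also shows that the two rescaled factors in the double integral converge in $L^2(d\xi)$, with norms $O(t^{-3/4})$ and $O((1-t)^{-1/4})$. So the double integral tends to its Gaussian value
\[
\frac1{\sqrt{4\pi g}}\int_0^1\sqrt{\frac{g\,t(1-t)}\pi}\;\frac{dt}t=\frac14 .
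\]
With eq.~\eqref{eq:rem} and continuity in $s$, this proves eq.~\eqref{eq:mean}. Finally $Y^\omega(s)$ has mean of order $s^{-3/2}$ and variance $O(1/s)$. It therefore tends to infinity in probability as $s\to0$, and the total mass is infinite.
\end{proof}

\subsection{Positions of the Walkers}

It remains to pass from $\mu$ to the points $X_i=(L_i-\theta(i-1)-c)/\sigma$. Let $\nu$ be the sum over $i\ge1$ of the uniform probability measures on $[X_i-\theta/\sigma,X_i]$. Fix $u$ with $\Im u>0$, and put $\Phi(u)=\int\mu(d\xi)/(u-\xi)$. This is a positive multiple of $G_L(c+\sigma u)$, so taking arguments in eq.~\eqref{eq:G} gives
\begin{equation}\label{eq:poisson}
\int\frac{\Im u}{|u-\xi|^2}\,\nu(d\xi)=-\frac\sigma\theta\arg\Phi(u),\qquad
\int\frac{\Im u}{|u-\xi|^2}\,\mu(d\xi)=-\Im\Phi(u).
\end{equation}
We use the elementary bounds
\[
\frac1{1+\xi^2}\le C\int_0^{\bar s}s\,e^{s\xi}ds,\qquad
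\Bigl|\frac1{u-\xi}-\int_0^{\bar s}e^{s\xi}ds\Bigr|\le C_u\Bigl(\frac1{1+\xi^2}+e^{\bar s\xi}\Bigr).
\]
Since $\E\,Y(s)\le Cs^{-3/2}$, they show together with eq.~\eqref{eq:lln} that
\begin{equation}\label{eq:Phi}
\E\,|\Phi(u)-\sigma/\theta|\le C_u .
\end{equation}
Hence the two integrals in eq.~\eqref{eq:poisson} are tight, and their difference tends to $0$ in probability. The functions $(1+\xi^2)\Im u/|u-\xi|^2$ span a dense subspace of $C(\R\cup\{\infty\})$, because a measure is determined by its Poisson integral. Therefore $\nu(f)-\mu(f)\to0$ in probability for every continuous $f$ with compact support.

By Lemma~\ref{lem:law}, $\nu$ converges in law to $\mu^\omega$. As $\theta/\sigma\to0$, so does $\sum_i\delta_{X_i}$. Thus $\mu^\omega$ is a counting measure. It has infinite mass and a finite Laplace transform for small $s>0$, so its points form a sequence $\fa^\omega_1\ge\fa_2^\omega\ge\cdots$ tending to $-\infty$.

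We must still exclude that $X_1$ escapes to $+\infty$. By eq.~\eqref{eq:G}, the function $\Phi(u)(u-X_1)/(u-X_1+\theta/\sigma)$ is positive and decreasing for real $u>X_1$. If $X_1\ge0$, it follows that
\[
\mu(\{X_1\})\ge\frac{\theta}{\sigma+\theta}\,\Phi(X_1+1)
\ge\frac{\theta}{\sigma+\theta}\,\frac1{X_1+1}\int\frac{\mu(d\xi)}{1+|\xi|}
\ge\frac{\theta}{\sigma+\theta}\,\frac{|\Phi(\ii)|}{\sqrt2\,(X_1+1)} .
\]
By eq.~\eqref{eq:Phi}, with probability tending to one, either $X_1<0$ or $e^{\bar sX_1}\le2(X_1+1)Y(\bar s)$. So $X_1$ is tight from above, and the ordered points converge jointly.

Finally, every $\omega\in\Omega$ occurs. Take no normal steps. For $i\le\sqrt N$ put $y_i=N\alpha_i/(1+N\alpha_i)$, and define $y_i'$ in the same way. Let
\[
\gamma=gN^3+\theta\sum_i\frac{y_i'}{(1-y_i')^2},\qquad\gamma'=gN^3+\theta\sum_i\frac{y_i}{(1-y_i)^2}.
\]
Then $v'(1)=0$ and $\sigma/N\to1$, so (A1)--(A3) hold and the limit parameter is $\omega$. We have proved the following.

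\begin{theorem}\label{thm:main}
Fix $\theta>0$. For each $\omega\in\Omega$ there is a random real sequence $\fa_1^\omega\ge\fa_2^\omega\ge\cdots$, tending to $-\infty$, whose law is characterized by
\[
\E\prod_{j=1}^k\sum_ie^{s_j\fa^\omega_i}=\cM_\omega(s_1,\dots,s_k)\qquad(k\ge1,\ s_j>0,\ \textstyle\sum s_j\text{ small}).
\]
Consider any sequence of models~\eqref{eq:law} with a saddle point normalized to $z_0=1$ that satisfies \textup{(A1)--(A3)}. Every subsequence has a further subsequence along which $(\alpha_{i,N};\alpha'_{i,N})$ converges coordinatewise to some $\omega\in\Omega$. Along any such subsequence, for every $k$,
\[
\Bigl(\frac{L_1-c}\sigma,\dots,\frac{L_k-c}\sigma\Bigr)\longrightarrow(\fa_1^\omega,\dots,\fa_k^\omega)\qquad\text{in law}.
\]
Every $\omega\in\Omega$ arises in this way.
\end{theorem}

\section{Some Special Cases}\label{sec:cases}

\subsection{Gaussian Ensemble with a Source}

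We recall the theorem of Ref.~\cite[Theorem 1.1]{RRV}. If $\lambda_1>\dots>\lambda_n$ have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^\beta e^{-\beta\sum\lambda_i^2/4}$, then the variables $n^{1/6}(\lambda_k-2\sqrt n)$ converge in finite-dimensional distributions. The limit $(\mathrm{Ai}^\beta_k)_{k\ge1}$ is the Airy$_\beta$ process, and $\mathrm{Ai}_1^\beta$ has the Tracy--Widom law of index $\beta$.

Let $\omega=(\alpha_1,\dots,\alpha_r,0,\dots;0)\in\Omega$, with $r\ge0$ positive entries. Define
\[
h^3=\frac g{\theta(n-r)},\qquad q_i=1-\frac h{\alpha_i}\ \ (i\le r),\qquad q_i=0\ \ (r<i\le n),
\]
\[
R^2=\theta\sum_{i=1}^n\frac1{(1-q_i)^2},\qquad V(w)=R^2w+\theta\sum_{i=1}^n\frac1{w-q_i}.
\]
Let $\xi_1\ge\dots\ge\xi_n$ be the positions at time $1$ of Dyson's Brownian motion~\cite{CL},
\[
d\xi_i=dB_i+\theta\sum_{j\ne i}\frac{dt}{\xi_i-\xi_j},
\]
started from the points $Rq_i$. For $r=0$ they have the law of $\sqrt\theta\,\lambda$. For $\beta=1,2,4$ they are the eigenvalues of a Gaussian matrix with a critical source of rank $r$, as in Ref.~\cite{BV}.

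We compute their moments with the Dunkl operators~\cite{Du}, as in Ref.~\cite{GXZ}. These are the commuting operators $\cD_i=\partial_i+\theta\sum_{j\ne i}(\xi_i-\xi_j)^{-1}(1-s_{ij})$, where $s_{ij}$ exchanges two variables. On symmetric polynomials $\mathcal G=\frac12\sum\cD_i^2$ is the generator of the process, and $[\mathcal G,\xi_i]=\cD_i$. So the expectation of a symmetric polynomial $f$ is the value of $e^{\mathcal G}f=f(\xi+\cD)1$ at the starting point.

As in Ref.~\cite{SV}, we lift these operators to $\Lambda[z]$ through $p_k\mapsto\sum_i\xi_i^k$ and $z\mapsto\xi_1$. With $p_0=n$ we have
\[
\sum_{j\neq1}\frac{\xi_1^m-\xi_j^m}{\xi_1-\xi_j}=\sum_{k=0}^{m-1}p_k\,\xi_1^{m-1-k}-m\,\xi_1^{m-1}.
\]
Hence $\xi_1+\cD_1$ lifts to $S+\theta nS^*+S^*\cL$. Summation over the distinguished index is the map $Fz^m\mapsto Fp_m$, which equals $n\ev_0+\theta^{-1}\ev_0\cL$. We shift each $p_k$ by its value at the starting point and substitute $z=Rw$, as in section~\ref{sec:op}. This gives
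\[
\E\prod_j\sum_i(R\xi_i)^{m_j}=\Bigl\langle\prod_j\mathcal E\,\bigl(T(V)+S^*\cL\bigr)^{m_j}\iota\Bigr\rangle,\qquad
\mathcal E=\sum_{i=1}^n\ev_{q_i}+\theta^{-1}\ev_0\cL .
\]

We have $V'(1)=0$, and $\Psi=h(V(1)-V)$ has the form~\eqref{eq:Psi} with
\[
W(w)=\theta h^3\sum_i\frac{w}{(1-q_i)^2(w-q_i)} .
\]
The terms with $q=0$ have total weight at least $g/2$. So eqs.~\eqref{eq:adm} and~\eqref{eq:Wlim} hold with $b=0$ and with constants depending on $\omega$. Lemma~\ref{lem:dyson} applies with $\Xi=S^*$. Here $W_+=1$, so $K=R^2=\theta(n-r)(1+O(h))$.

Since $\sum\xi_i^2$ is a squared Bessel process, we may sum the moments into exponentials. The Laplace transform of the points $h(R\xi_i-V(1))$ is then represented by $\mathcal E\,e^{s\cA}\iota$. The part $(n-r)\ev_0$ of $\mathcal E$ gives $(1+O(h))\,\cO(s)$.

The rest of $\mathcal E$ has norm $O(h^{-1})$ for a fixed loss of weight, by eq.~\eqref{eq:loss} and the bound $\|\ev_q\|_\kappa\le(1-q^2)^{-1/2}$ for $\kappa\ge0$. The proof of eq.~\eqref{eq:On}, with $\vl$ omitted, bounds $e^{s\cA}\vr$ by $Cs^{-3/4}$. So $e^{s\cA}\iota$ has norm $O(h^{3/2})$, and the rest of $\mathcal E$ contributes $O(h^{1/2})$. When $\sum s_j\le s_*/2$, half of the range of weights is free for these extra losses.

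Lemma~\ref{lem:law} therefore applies. The top point is tight from above because its exponential is bounded by the Laplace transform. For $r=0$ we have $h(R\xi_k-V(1))=\theta^{2/3}n^{1/6}(\lambda_k-2\sqrt n)$. This proves the next result.

\begin{theorem}\label{thm:gauss}
For every $\beta=2\theta>0$ and every $\omega=(\alpha_1,\dots,\alpha_r,0,\dots;0)\in\Omega$, the points $h(R\xi_k-V(1))$ converge in finite-dimensional distributions to $\fa^\omega$ as $n\to\infty$. In particular $\fa^0$ has the law of $\theta^{2/3}\mathrm{Ai}^\beta$.
\end{theorem}

\subsection{The Tracy--Widom Case}

We show that no $\omega\neq0$ gives the Airy$_\beta$ process, even after a change of location and scale. Suppose that $\fa^\omega$ has the law of $a\,\fa^0+a'$ with $a>0$. Then $\E\,Y^\omega(s)=e^{a's}\,\E\,Y^0(as)$. Put
\[
E(s)=\sqrt{4\pi gs}\,\varrho_s(0)=\E\,e^{-J_s^2/(4gs)} .
\]
We insert eq.~\eqref{eq:mean} on both sides, and the constant terms cancel. Since $E(s)\to1$, we find $a^3=g$ and
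\begin{equation}\label{eq:E}
E(s)=1+a's+o(s^{3/2}).
\end{equation}

For each $\varepsilon>0$ we have $s^{-1}\Prob(|J_s|>\varepsilon)\to\Pi(|\xi|>\varepsilon)$~\cite[Corollary 8.9]{Sa}. Hence $\liminf(1-E(s))/s\ge\Pi(\R)$, and eq.~\eqref{eq:E} forces $\Pi(\R)<\infty$. Then $J$ is a compound Poisson process with a drift $d$. Separating the cases of no jump and one jump gives
\[
E(s)=1-\Bigl(\Pi(\R)+\frac{d^2}{4g}\Bigr)s+s\,I(s)+O(s^2),\qquad I(s)=\int e^{-(\xi+ds)^2/(4gs)}\,\Pi(d\xi).
\]
By dominated convergence $I(s)\to0$, so eq.~\eqref{eq:E} requires $I(s)=o(s^{1/2})$.

Let $r\le\infty$ be the number of non-zero entries of $\omega$. Each of them contributes $\theta/2+o(1)$ to $I(s)/\sqrt{4\pi gs}$, by eq.~\eqref{eq:levy}, and all contributions are positive. Hence $r=0$, as claimed. For any $\omega$ with finite $r$, the same computation gives
\begin{equation}\label{eq:half}
\E\sum_ke^{s\fa_k^\omega}=\frac{e^{-(\Pi(\R)+d^2/4g)s}}{\theta\sqrt{4\pi g}\;s^{3/2}}+\frac{1-\theta}{4\theta}+\frac r2+o(1),\qquad s\to0 .
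\end{equation}
So each critical step adds half a walker to the mean count, and limits with different finite $r$ are never affine images of one another.

Now suppose that the variables $(L_k-\tilde c)/\tilde\sigma$ converge to $\mathrm{Ai}^\beta$ for some constants $\tilde c$ and $\tilde\sigma>0$ depending on $N$. Take a subsequence as in Theorem~\ref{thm:main}. For large fixed $k$, both $(L_1-L_k)/\sigma$ and $(L_1-L_k)/\tilde\sigma$ have finite limits that are not identically zero. So $\tilde\sigma/\sigma$ stays away from $0$ and $\infty$, and then $(\tilde c-c)/\sigma$ is bounded. Thus $\fa^\omega$ is an affine image of $\fa^0$, and $\omega=0$. The converse follows from Theorems~\ref{thm:main} and~\ref{thm:gauss}. Since $\alpha_{1,N}=1/(\sigma(1-y_1))-1/\sigma$, we arrive at the following criterion.

\begin{theorem}\label{thm:iff}
Fix $\beta=2\theta>0$, and consider models with a saddle point normalized to $z_0=1$ that satisfy \textup{(A1)--(A3)}. The sequence $(L_k)_{k\ge1}$ can be centered and scaled so as to converge in finite-dimensional distributions to the Airy$_\beta$ process if and only if
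\[
\sigma\,(1-y_1)\to\infty\qquad\text{and}\qquad\sigma\,(1-y_1')\to\infty .
\]
In that case $(L_k-c)/(\theta^{2/3}\sigma)\to\mathrm{Ai}^\beta_k$, jointly in $k$.
\end{theorem}

\subsection{Constant Weights}

Let all steps have the weight $t\in(0,1)$. Take $m_1N$ normal and $n_1N$ super steps on the way out, and $m_2N$ normal and $N$ super steps on the way back. Before normalization,
\[
\frac{v(z)}N=\frac{m_1t}{z+t}+\frac{\theta n_1t}{z-t}+\frac{m_2tz}{1+tz}+\frac{\theta tz}{1-tz}.
\]
If $n_1>0$, this function has a minimum at some $z_0\in(t,1/t)$. If $n_1=0$ and $m_1>t^2(\theta+m_2)$, it has one at some $z_0\in(0,1/t)$. In both cases $z_0$ does not depend on $N$, and
\[
c=v(z_0),\qquad\sigma^3=\tfrac12z_0^2\,v''(z_0)
\]
are proportional to $N$. So (A1)--(A3) and the condition of Theorem~\ref{thm:iff} hold. For $\theta=1$ and $k=1$ this is the limit theorem of Ref.~\cite{HI}, in both of its cases. The values $\theta=\frac12$ and $\theta=2$ give walkers in the orthogonal and symplectic classes, which that paper left for later study. In the symmetric case $m_1=m_2=m$, $n_1=1$ we have $z_0=1$ and
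\[
\frac cN=\frac{2mt}{1+t}+\frac{2\theta t}{1-t},\qquad
\frac{\sigma^3}N=\frac{mt(1-t)}{(1+t)^3}+\frac{\theta t(1+t)}{(1-t)^3}.
\]

\subsection{Finitely Many Critical Steps}

Normalize the previous model to $z_0=1$, and call its constants $c_0$ and $\sigma_0$. Add finitely many super steps, with weights $1-u_i/\sigma_0$ on the way out and $1-u_j'/\sigma_0$ on the way back. Here $u_i,u_j'$ are fixed real numbers with $u_i+u_j'>0$. At $z=1+\eta/\sigma_0$ we have, locally uniformly away from the poles,
\[
\frac{v(z)-c_0}{\sigma_0}\longrightarrow\eta^2+\sum_i\frac\theta{u_i+\eta}+\sum_j\frac\theta{u_j'-\eta}.
\]
On the interval where all denominators are positive, the limit is strictly convex and has a unique minimum point $\eta_*$. So the new model has a saddle point at $1+(\eta_*+o(1))/\sigma_0$. Theorem~\ref{thm:main} applies, with $\sigma_0^3/\sigma^3\to g$ and, up to reordering,
\[
\frac1g=1+\sum_i\frac\theta{(u_i+\eta_*)^3}+\sum_j\frac\theta{(u_j'-\eta_*)^3},\qquad
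\alpha_i=\frac{g^{1/3}}{u_i+\eta_*},\qquad\alpha_j'=\frac{g^{1/3}}{u_j'-\eta_*}.
\]
This is the analogue, for every $\beta>0$, of the transition with two sets of parameters found by Borodin and P\'ech\'e~\cite{BP} at $\beta=2$.

\section{Conclusion and Discussion}

Under (A1)--(A3), the limit law of the leading walkers depends on the weights only through the two sequences of critical steps. These determine a L\'evy process with a Gaussian part and exponential jumps, whose exponent fixes all the limiting moments. The Airy$_\beta$ process appears exactly when there are no jumps.

Three questions are not settled here. First, (A3) forces $g>0$. It gives both the analytic semigroup in Lemma~\ref{lem:semi} and the moment growth in Lemma~\ref{lem:law}, so the case $g=0$ needs another argument. Second, eq.~\eqref{eq:half} recovers the number of critical steps when it is finite, but we have not shown that the law determines $\omega$ up to exchanging $\alpha$ and $\alpha'$. Third, the necessity in Theorem~\ref{thm:iff} uses the joint law of all the leading walkers. We do not know whether, for general $\beta$, a Tracy--Widom limit for $L_1$ alone forces $\omega=0$.

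\end{document}
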